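# A Short Proof of the Decomposition Theorem for the Relaxed Pricing Problem in Facility Location with General Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-price for facility location with general facility costs leads to a pricing problem whose continuous relaxation minimizes, over $[0,1]^n$, a linear function plus a nonlinear function of several linear forms. Ni, Shu, Song, Xu, and Zhang (2021) prove that this relaxation decomposes into at most $\binom{n}{\hat\kappa}$ problems with $\hat\kappa$ variables, where $\hat\kappa$ is the rank of the forms. Their proof combines Farkas' lemma, linear programming duality, and a recursive treatment of degeneracy. We give a short, self-contained proof in which each subproblem is written down directly from a basis of the attribute vectors. The argument consists of a lexicographic maximum, a minimal set of blocking constraints, and a dimension count. It covers all degenerate data and needs no assumption on the signs of the data or on the monotonicity or continuity of the cost function. The underlying geometric fact is known from the theory of zonotopal tilings, and we prove the part of it that we need from first principles.

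**Key words:** Branch-and-Price; Facility Location; Pricing Problem; Lexicographic Order; Zonotope

## 1 Introduction

In many location models, the cost of running a facility depends nonlinearly on a few aggregated attributes of its retailers, such as the mean and variance of their total demand. Column generation for these models must repeatedly choose a set of retailers that best balances a linear reward against this cost. Shen et al. (2003) and Shu et al. (2005) solve this pricing problem for concave costs with one and two attributes, respectively. Huang et al. (2005) and Ozsen et al. (2008) solve its continuous relaxation greedily for certain non-concave costs with one attribute. Related continuous problems are treated by Sharkey et al. (2011), who apply linear programming to nonseparable knapsack problems, and by Hladík et al. (2019), who enumerate the faces of a zonotope to optimize a low-rank quadratic function over a box.

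Ni et al. (2021) allow any number of attributes and any nondecreasing cost. Their main structural result, Theorem 3, reduces the relaxed pricing problem with $n$ retailers to at most $\binom{n}{\hat\kappa}$ problems in $\hat\kappa$ variables, where $\hat\kappa$ is the rank of the attribute matrix. (We follow the numbering of their manuscript of March 26, 2021.) They first separate the served from the unserved retailers by a hyperplane. They then handle the retailers lying on the hyperplane by a recursion, and finally show that no set of $\hat\kappa$ variables is generated twice. The proof runs through four propositions and Sections A.5–A.9 of their supplement.

The geometry behind this bound is classical. Shephard (1974) shows that a zonotope, i.e., a linear image of a cube, is tiled by parallelotopes, one for each basis of its generators. Dyer and Frieze (1994) obtain such a tiling from a linear program whose objective is chosen to avoid ties; see Gautier et al. (2017) for a summary. The work closest to ours is Backman et al. (2019), who locate each tile by the signs of fundamental circuits. Our rule for fixing variables is theirs, up to sign conventions, for a lexicographic choice of signs. Our Proposition 1 is essentially the covering half of their tiling result (their Propositions 3.2.1 and 3.4.1), and we do not claim its statement as new.

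This paper makes two contributions. First, we observe that this covering statement yields the whole theorem of Ni et al. (2021), including the degenerate case. Second, we prove the covering statement in four short steps that use only compactness and the rank–nullity theorem. The proof needs no duality, theorem of the alternative, perturbation, or induction.

Each ingredient has a history. Lexicographic tie-breaking goes back to Dantzig et al. (1955). Our dimension count adapts Radon's (1921) proof of Helly's theorem. That few constraints determine a lexicographic optimum, and that this is a Helly-type phenomenon, is familiar from Amenta (1994) and Matoušek et al. (1996). Conforti et al. (2007) use minimal subsystems in a similar spirit. We have not found these ideas combined to prove the decomposition theorem.

Section 2 states the problem. Section 3 constructs the subproblems, presents the theorem, and compares the proof with the existing ones. Section 4 works through a degenerate instance, and Section 5 concludes. The proofs are given in full in Appendix A.

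## 2 Problem Description and Formulations

Pricing is carried out for one facility at a time, so we suppress the facility index and use the following notation.

**Sets and Parameters**

- $I=\{1,\dots,n\}$: the retailers
- $\mathbf a\in\mathbb R^n$: the rewards, where $a_i$ is the dual price of retailer $i$ less its transportation cost
- $B=[\mathbf b_1\,\cdots\,\mathbf b_n]\in\mathbb R^{\kappa\times n}$: the attribute matrix, of rank $\hat\kappa$
- $\Phi$: the facility cost, which takes values in $\mathbb R\cup\{+\infty\}$ and is defined at least on $\{B\mathbf z:\mathbf z\in[0,1]^n\}$

**Decision Variables**

- $z_i$: the fraction of retailer $i$ that the facility serves

Up to a constant, the pricing problem $\mathcal Q$ minimizes
$$f(\mathbf z)=-\mathbf a^\top\mathbf z+\Phi(B\mathbf z)$$
over $\{0,1\}^n$. The *relaxation of $\mathcal Q$* minimizes $f$ over $[0,1]^n$. Ni et al. (2021) take $\mathbf a>\mathbf 0$, $\mathbf b_i\ge\mathbf 0$, $\mathbf b_i\neq\mathbf 0$, and $\Phi$ nondecreasing. We impose none of these conditions. A minimum need not be attained, even for a nondecreasing $\Phi$, so the *optimal value* of a problem always means its infimum.

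Let $\hat B=[\hat{\mathbf b}_1\,\cdots\,\hat{\mathbf b}_n]$ consist of $\hat\kappa$ linearly independent rows of $B$, and write $B=M\hat B$. The subproblems of Ni et al. (2021) have the form
$$\mathcal P(S,\Psi(\cdot)):\quad \min\Big\{\Psi\Big(\sum_{i\in S}\hat{\mathbf b}_iz_i\Big)\ \Big|\ z_i\in[0,1]\ \forall i\in S\Big\},$$
where $S\subseteq I$. Our goal is to solve the relaxation through at most $\binom{n}{\hat\kappa}$ such problems, each with $|S|=\hat\kappa$.

## 3 The Pricing Problem

### 3.1 Exchanges among the Retailers

An *exchange* is a nonzero vector $\mathbf d\in\mathbb R^n$ with $B\mathbf d=\mathbf 0$. Moving along an exchange shifts service among the retailers and leaves the facility cost unchanged. We call the exchange *favorable* if the first nonzero entry of
$$L(\mathbf d)=(\mathbf a^\top\mathbf d,\ d_1,\dots,d_n)$$
is positive. Thus the reward decides, and the indices break ties. Since $L$ is linear and injective, we have two properties:

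(F1) For every exchange $\mathbf d$, exactly one of $\mathbf d$ and $-\mathbf d$ is favorable.

(F2) A linear combination of one or more favorable exchanges, with positive coefficients, is a favorable exchange.

### 3.2 Partitioning the Retailers by a Basis

A set $T\subseteq I$ is a *basis* if the vectors $\mathbf b_i$, $i\in T$, form a basis of the column space of $B$. In particular, $|T|=\hat\kappa$. For each $i\notin T$, there is a unique exchange $\mathbf d^{T,i}$ that has $i$th entry $1$ and vanishes outside $T\cup\{i\}$. Define
$$S_1(T)=\{i\notin T:\mathbf d^{T,i}\text{ is favorable}\},\qquad S_0(T)=I\setminus(T\cup S_1(T)),\tag{1}$$
and
$$Z(T)=\{\mathbf z\in[0,1]^n:\ z_i=1\ \forall i\in S_1(T),\ \ z_i=0\ \forall i\in S_0(T)\}.$$
In words, a retailer outside $T$ is served exactly when it is favorable to serve it and offset its attributes using the retailers in $T$. The next proposition shows that nothing is lost by restricting attention to these faces of the cube.

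**Proposition 1.** *For every $\mathbf z\in[0,1]^n$, there exist a basis $T$ and a point $\mathbf w\in Z(T)$ such that $B\mathbf w=B\mathbf z$ and $\mathbf a^\top\mathbf w\ge\mathbf a^\top\mathbf z$.*

The idea is to take the lexicographically best $\mathbf w$ with $B\mathbf w=B\mathbf z$. Every favorable exchange at $\mathbf w$ is then stopped by the bounds on some variable. We keep a minimal set of variables whose bounds stop all favorable exchanges. The remaining variables form the required basis, whether or not $\mathbf w$ is degenerate.

### 3.3 Decomposing the Relaxation of $\mathcal Q$

Let $T$ be a basis. The vectors $\hat{\mathbf b}_i$, $i\in T$, are linearly independent because their images under $M$ are. Hence there is a unique $\boldsymbol\beta_T\in\mathbb R^{\hat\kappa}$ with $\boldsymbol\beta_T^\top\hat{\mathbf b}_i=a_i$ for all $i\in T$. Set
$$\Psi_T(\mathbf x)=\Phi\Big(M\mathbf x+\sum_{i\in S_1(T)}\mathbf b_i\Big)-\boldsymbol\beta_T^\top\mathbf x-\sum_{i\in S_1(T)}a_i.\tag{2}$$
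This formula is needed only at the points $\mathbf x=\sum_{i\in T}\hat{\mathbf b}_iz_i$ with $z_i\in[0,1]$, where it is well defined. Elsewhere we may set $\Psi_T=0$. The *completion* of $(z_i)_{i\in T}\in[0,1]^T$ is the point of $Z(T)$ with these coordinates on $T$.

**Theorem 1** (cf. Theorem 3 of Ni et al., 2021). *For any $\mathbf a$, $B$, and $\Phi$ as in Section 2, the relaxation of $\mathcal Q$ decomposes into the problems $\mathcal P(T,\Psi_T(\cdot))$, one for each basis $T$. There are at most $\binom{n}{\hat\kappa}$ of them, and each has $\hat\kappa$ decision variables. More precisely, let $v^*$ and $v_T$ be the optimal values of the relaxation and of $\mathcal P(T,\Psi_T(\cdot))$, respectively. Then:*

*(i) $v^*=\min_T v_T$.*

*(ii) If $v_T=v^*$, the completion of any optimal solution of $\mathcal P(T,\Psi_T(\cdot))$ is optimal for the relaxation.*

*(iii) If the relaxation has an optimal solution, then it has one that arises as in (ii).*

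**Remark:** A completion has at most $\hat\kappa$ fractional components. Part (iii) therefore also gives Theorem 2 of Ni et al. (2021): whenever the optimum is attained, some optimal solution has at most $\hat\kappa$ fractional components.

Theorem 1 justifies the following procedure whenever the subproblems attain their minima, e.g., when $\Phi$ is lower semicontinuous.

> **Algorithm 1:** Solving the relaxation of $\mathcal Q$
>
> 1. **foreach** basis $T$ **do**
> 2. &emsp; compute $S_1(T)$ by (1) and $\Psi_T$ by (2);
> 3. &emsp; solve $\mathcal P(T,\Psi_T(\cdot))$ and record the completion of its solution;
> 4. **return** a recorded point with the smallest value of $f$.

Let $\hat B_T$ be the square submatrix of $\hat B$ with columns in $T$. The entries of $\mathbf d^{T,i}$ on $T$ are $-\hat B_T^{-1}\hat{\mathbf b}_i$, so for $\hat\kappa\ge1$ the set $S_1(T)$ is found in $O(n\hat\kappa^2)$ arithmetic operations. Moreover,
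$$\mathbf a^\top\mathbf d^{T,i}=a_i-\boldsymbol\beta_T^\top\hat{\mathbf b}_i.$$
When $a_i>0$ and this quantity is nonzero, rule (1) is the hyperplane test $\boldsymbol\beta_T^\top\hat{\mathbf b}_i/a_i<1$ of Ni et al. (2021). When it is zero, the sign of the first nonzero entry of $\mathbf d^{T,i}$ decides. This one sign test replaces their recursive Algorithm 2.

We close the section by comparing the proof in Appendix A with the existing arguments.

- Ni et al. (2021) need Farkas' lemma for their Proposition 3, an extreme point argument for Proposition 4, and complementary slackness for Proposition 5. Their Proposition 6 adds inductions for the correctness of the recursion and for the count. None of these steps occurs here, and the count is immediate because the subproblems are indexed by bases.
- The linear programming route of Dyer and Frieze (1994) first removes ties from the objective and then invokes the optimality conditions for a basis. The substantial step is the existence of an optimal basis at a degenerate vertex. This is usually derived from duality, from an anti-cycling rule, or, as in Forsgren and Wright (2014), from a perturbation of the constraints. Steps 2 and 3 of Section A.1 construct the basis directly.
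- Backman et al. (2019) prove the full tiling property, which is more than we need. They use Gordan's alternative and conformal decompositions into circuits. For covering, they enlarge the set of fractional coordinates inductively until it is a basis and then pass to a limit. Our proof keeps the point fixed and obtains the basis from a single minimal choice.

## 4 Two Examples

First let $\kappa=1$ and $b_i>0$ for all $i$. The bases are the singletons $\{j\}$. Rule (1) puts $i$ in $S_1(\{j\})$ exactly when $a_i/b_i>a_j/b_j$, or when the two ratios are equal and $i<j$. We recover the familiar greedy order and its $n$ univariate problems.

Next consider
$$B=\begin{bmatrix}1&0&1&1\\0&1&1&2\end{bmatrix},\qquad \mathbf a=(1,1,2,3)^\top.$$
Here $\mathbf a^\top$ is the sum of the rows of $B$, so every exchange has zero reward. All four retailers lie on the partitioning hyperplane, and the hyperplane test fixes no variable. Table 1 lists the outcome of rule (1).

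Table 1: Subproblems for a Fully Degenerate Instance

| $T$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,4\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{3,4\}$ |
|---|---|---|---|---|---|---|
| $S_1(T)$ | $\emptyset$ | $\{2,4\}$ | $\{2\}$ | $\{1\}$ | $\{1,3\}$ | $\{1,2\}$ |
| $S_0(T)$ | $\{3,4\}$ | $\emptyset$ | $\{3\}$ | $\{4\}$ | $\emptyset$ | $\emptyset$ |

For instance, when $T=\{2,3\}$, the exchange $\mathbf d^{T,1}=(1,1,-1,0)^\top$ is favorable and $\mathbf d^{T,4}=(0,-1,-1,1)^\top$ is not. Six of the 24 two-dimensional faces of the cube therefore suffice, whatever the cost function $\Phi$.

## 5 Conclusions

We have given an elementary proof that the relaxed pricing problem decomposes into at most $\binom{n}{\hat\kappa}$ problems with $\hat\kappa$ variables. The faces on which these problems are posed are explicit and depend only on the rewards and the attributes, so one decomposition serves every cost function.

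Our gain is in the proof and in the description of the subproblems, and we make no claim about running times in practice. For nondecreasing costs, Ni et al. (2021) also use a screening test that may discard some subproblems. That test plays no role in the bound, and Algorithm 1 omits it. As in their work, the $\hat\kappa$-variable problems must still be solved by a method suited to $\Phi$.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Step 1 chooses $\mathbf w$ and $T$.** On the nonempty compact set $\{\mathbf w\in[0,1]^n:B\mathbf w=B\mathbf z\}$, maximize the entries of $L(\mathbf w)$ one after another. This gives a point $\mathbf w$ with lexicographically largest $L(\mathbf w)$. In particular, $\mathbf a^\top\mathbf w\ge\mathbf a^\top\mathbf z$.

Say that $i\in I$ *blocks* a vector $\mathbf d$ if
$$w_i=1\text{ and }d_i>0,\qquad\text{or}\qquad w_i=0\text{ and }d_i<0.$$
Every favorable exchange $\mathbf d$ is blocked by some $i$. Otherwise $\mathbf w+\varepsilon\mathbf d$ would be a better choice than $\mathbf w$ for small $\varepsilon>0$. We can therefore choose an inclusion-minimal set $N\subseteq I$ such that every favorable exchange is blocked by a member of $N$. Put $T=I\setminus N$.

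**Step 2 shows that the $\mathbf b_i$, $i\in T$, are linearly independent.** Otherwise some exchange vanishes on $N$. By (F1), it or its negative is favorable, yet no member of $N$ blocks either.

**Step 3 shows that $T$ is a basis.** By minimality, for each $i\in N$ there is a favorable exchange $\mathbf u^i$ that no member of $N\setminus\{i\}$ blocks. We claim that these vectors are linearly independent. If not, splitting a linear dependence by sign gives
$$\mathbf d:=\sum_{i\in N^+}\lambda_i\mathbf u^i=\sum_{i\in N^-}\lambda_i\mathbf u^i,$$
where $N^+,N^-\subseteq N$ are disjoint, $N^+\neq\emptyset$, and all $\lambda_i>0$. By (F2), $\mathbf d$ is a favorable exchange, so some $k\in N$ blocks it. Each of the two sums must contain a vector $\mathbf u^i$ whose $k$th entry has the same sign as $d_k\ne0$. Then $k$ blocks this $\mathbf u^i$, which forces $i=k$. Hence $k\in N^+\cap N^-$, a contradiction.

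It follows that $|N|\le\dim\ker B=n-\hat\kappa$, i.e., $|T|\ge\hat\kappa$. Together with Step 2, this makes $T$ a basis.

**Step 4 shows that $\mathbf w\in Z(T)$.** Let $i\in N$. The exchanges $\pm\mathbf d^{T,i}$ vanish on $N\setminus\{i\}$, so the favorable one must be blocked by $i$. If $i\in S_1(T)$, the favorable one has $i$th entry $1$, and hence $w_i=1$. If $i\in S_0(T)$, it has $i$th entry $-1$, and hence $w_i=0$. $\square$

### A.2 Proof of Theorem 1

The bases are subsets of $I$ of size $\hat\kappa$, which gives the number and the size of the subproblems. For $\mathbf z\in Z(T)$, put $\mathbf x=\sum_{i\in T}\hat{\mathbf b}_iz_i$. Then
$$B\mathbf z=M\mathbf x+\sum_{i\in S_1(T)}\mathbf b_i\qquad\text{and}\qquad \mathbf a^\top\mathbf z=\boldsymbol\beta_T^\top\mathbf x+\sum_{i\in S_1(T)}a_i,$$
so $f(\mathbf z)=\Psi_T(\mathbf x)$ by (2). Thus $\mathcal P(T,\Psi_T(\cdot))$ is exactly the problem of minimizing $f$ over $Z(T)$. This gives $v_T\ge v^*$ and proves (ii).

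For any $\mathbf z\in[0,1]^n$, Proposition 1 provides a basis $T$ and a point $\mathbf w\in Z(T)$ with $\Phi(B\mathbf w)=\Phi(B\mathbf z)$ and $\mathbf a^\top\mathbf w\ge\mathbf a^\top\mathbf z$. Hence
$$v_T\le f(\mathbf w)\le f(\mathbf z).$$
Taking the infimum over $\mathbf z$ proves (i). If $\mathbf z$ is optimal, then $v_T=f(\mathbf w)=v^*$, which proves (iii). $\square$
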